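# Old Errors Fade: Tight Last-Iterate Rates of Extra Gradient and Optimistic Gradient in Time-Varying Multi-Player Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The extra gradient (EG) and optimistic gradient (OG) algorithms converge in the last iterate when a monotone game is perturbed by a summable sequence. Chen & Yu (2025) bounded the resulting error by $T^{-1/2}$ plus the square root of the tail of that sequence. In this paper, we determine the worst-case last-iterate error of both algorithms for every sequence of perturbation sizes, on bounded and unbounded action sets. The error is given by one formula, which depends on the total perturbation in the last $m$ rounds for each $m$. Our upper and lower bounds differ by a factor that depends only on the product of the step size and the smoothness constant. In particular, every non-increasing summable perturbation preserves the rate $O(1/\sqrt T)$. On bounded sets summability is unnecessary: every vanishing perturbation allows convergence, and perturbations of size $t^{-\alpha}$ give the worst-case rate $\Theta(T^{-\min\{\alpha,1\}/2})$ for all $\alpha>0$.

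## 1 Introduction

We study how learning in a monotone game reacts when the costs change from round to round. Monotone games (Rosen (1965)) contain convex-concave zero-sum games and many multi-player models. When such a game is smooth and fixed, the last iterates of EG and OG have tangent residual $O(1/\sqrt T)$ on any closed convex set (Cai et al. (2022)), and this order is tight for both algorithms (Golowich et al. (2020a;b)).

Feng et al. (2023) studied convergent perturbed games in the unconstrained bilinear case. Chen & Yu (2025) extended the model to constrained multi-player games with a monotone limit. If $\delta_k$ bounds the perturbation of the gradients in round $k$ and $\sum_k\delta_k<\infty$, their main theorems give the rate

$$O\Big(\max\Big\{T^{-1/2},\ \big(\textstyle\sum_{k\ge T/2}\delta_k\big)^{1/2},\ \delta_T\Big\}\Big)\tag{1}$$

on bounded sets. They prove a similar bound on unbounded sets when the perturbations vanish at the equilibrium and have summable Lipschitz constants.

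For $\delta_k=(k+1)^{-\alpha}$, the bound (1) matches the time-invariant rate only if $\alpha\ge2$, and it gives no information if $\alpha\le1$. It also charges a perturbation at time $T/2$ as much as one at time $T-1$. This leads to the following question.

> *Given an arbitrary sequence of perturbation sizes, how large can the last-iterate error of EG and OG be?*

**Our contribution.** We answer this question up to constant factors. Let $\eta$ be the step size and $L$ the smoothness constant. Let $R$ bound the initial distance to an equilibrium, and let $D\in(0,\infty]$ bound the diameter of the action set. For a horizon $T\ge1$, put

$$S_m=\sum_{k=T-m}^{T-1}\delta_k\quad(0\le m\le T),\qquad S_m=S_T+\frac R\eta\quad(m>T),$$

$$\boxed{\ \mathcal E_T^2=\delta_{T-1}^2+\sum_{m=1}^{\infty}\frac{\min\{S_m,\,D/\eta\}^2}{m^2}\ }\tag{2}$$

We prove that the worst-case tangent residual at time $T$ is $\Theta(\mathcal E_T)$, for EG with $\eta L<1$ and for OG with $\eta L<1/2$ (Theorems 2, 4 and 5). The constants depend only on $\eta L$, and the sequence $(\delta_k)$ is unrestricted. These ranges contain all step sizes allowed by Chen & Yu (2025).

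Under each of their assumptions, our result replaces $\delta_k$ by $\delta_k^2$ in the sum in (1). For $\delta_k=(k+1)^{-\alpha}$, it gives the following rates.

| | $0<\alpha<1$ | $\alpha=1$ | $1<\alpha<2$ | $\alpha\ge2$ |
|---|---|---|---|---|
| Bound (1) | none | none | $O(T^{-(\alpha-1)/2})$ | $O(T^{-1/2})$ |
| This paper, $D<\infty$ | $\Theta(T^{-\alpha/2})$ | $\Theta(T^{-1/2})$ | $\Theta(T^{-1/2})$ | $\Theta(T^{-1/2})$ |
| This paper, $D=\infty$ | $\Theta(T^{1/2-\alpha})$ | $\Theta(T^{-1/2}\log T)$ | $\Theta(T^{-1/2})$ | $\Theta(T^{-1/2})$ |

**Organization.** Section 2 fixes the model. Sections 3 and 4 state the upper bounds for EG and OG. Section 5 gives the matching examples and the explicit rates, and Section 6 concludes. The proofs are in the appendices.

### 1.1 Related work

**Time-varying games.** The closest works are Chen & Yu (2025) and Feng et al. (2023). The latter also prove asymptotic convergence of EG without summability when the matrix of an unconstrained bilinear game is perturbed. Duvocelle et al. (2023) treat strictly monotone limits with decreasing step sizes. Zhang et al. (2022) and Anagnostides et al. (2023) bound cumulative regret or equilibrium gaps by variation measures of the games.

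**Inexact fixed-point iterations.** For Krasnosel'skii–Mann iterations of a nonexpansive map, Bravo et al. (2019) improve on Liang et al. (2016) and bound the effect of errors by a multiple of $\sum_{k<T}\delta_k/\sqrt{T-k}$. For $\alpha\ge1/2$, they obtain the upper rates in the last row of our table for that iteration. Their proof uses nonexpansiveness of the update, which is not available for EG and OG (see Gorbunov et al. (2022) for EG). Moreover, this weighted sum can exceed $\mathcal E_T$ by an unbounded factor (Remark 2).

**Origins of the techniques.** Our one-step estimate uses the combinations of inequalities found by Cai et al. (2022) and reused by Chen & Yu (2025). We keep their slack to absorb the perturbation. Passing to the last iterate through shrinking final windows goes back to Shamir & Zhang (2013). For stochastic nonexpansive iterations, Tamizholi et al. (2026) compare with a restarted noiseless trajectory and build lower bounds from rotations at several scales; under bounded noise, their bounds differ by a logarithmic factor. We use both devices. The main new ingredient is Theorem 1, which needs no nonexpansiveness of the update and loses no logarithmic factor.

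## 2 Notations and preliminaries

**Perturbed monotone games.** There are $N$ players, and $\mathcal Z\subseteq\mathbb R^n$ is the product of their nonempty closed convex action sets. In round $k$, the gradients of their costs with respect to their own actions form the operator $F_k=F_\infty+G_k$. We write $\Pi_{\mathcal Z}$ for the Euclidean projection, and

$$N_{\mathcal Z}(z)=\{c:\langle c,z-y\rangle\ge0\text{ for all }y\in\mathcal Z\}$$

for the normal cone.

**Assumption 1.** *$F_\infty$ is monotone and $L$-Lipschitz on $\mathcal Z$. Its game has a Nash equilibrium $z^*$, that is, $-F_\infty(z^*)\in N_{\mathcal Z}(z^*)$.*

This is our only standing assumption. The operators $F_k$ need not be monotone or continuous, and $G_k$ need not tend to zero.

**Learning algorithms.** Starting from points of $\mathcal Z$, both algorithms take the form

$$w_{k+1}=\Pi_{\mathcal Z}[z_k-\eta F_k(p_k)],\qquad z_{k+1}=\Pi_{\mathcal Z}[z_k-\eta F_k(w_{k+1})].\tag{3}$$

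The action profile at time $k$ is $p_k$, where $p_k=z_k$ for EG (Korpelevich (1976)) and $p_k=w_k$ for OG (Popov (1980)). Put $\rho_k=\max\{\|z_k-z^*\|,\|p_k-z^*\|\}$. The parameters in (2) are any numbers satisfying

$$\delta_k\ge\max\{\|G_k(p_k)\|,\|G_k(w_{k+1})\|\},\qquad R\ge\rho_0,\qquad D\ge\operatorname{diam}\mathcal Z.$$

**Measures of proximity to equilibrium.** All measures refer to the game of $F_\infty$, whose costs we denote by $f^{(i)}$. The tangent residual is

$$r^{tan}(z)=\min_{c\in N_{\mathcal Z}(z)}\|F_\infty(z)+c\|.$$

For a finite radius $\varrho>0$, the gap and the total gap are

$$P_\varrho(z)=\max_{y\in\mathcal Z,\ \|y-z\|\le\varrho}\langle F_\infty(z),z-y\rangle,$$

$$P^{tot}_\varrho(z)=\sum_{i=1}^N\Big(f^{(i)}(z)-\min_{y\in\mathcal Z^{(i)},\ \|y-z^{(i)}\|\le\varrho}f^{(i)}(y,z^{(-i)})\Big).$$

**Lemma 1** (Golowich et al. (2020a;b); Cai et al. (2022)). *For every $z\in\mathcal Z$, we have $P_\varrho(z)\le\varrho\,r^{tan}(z)$ and $P^{tot}_\varrho(z)\le\sqrt N\varrho\,r^{tan}(z)$.*

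**Potential function.** We use

$$\Phi_k=r^{tan}(z_k)^2+\frac{\|p_k-z_k\|^2}{4\eta^2}.$$

The letter $C$ denotes a constant that depends only on $\eta L$ and may change between occurrences. We write $a\lesssim b$ for $a\le Cb$.

## 3 Last-iterate convergence results of the EG algorithm

In this section $0<\eta L<1$, and $\Phi_k=r^{tan}(z_k)^2$. We first find one good iterate. We then show that every good iterate is followed by another one at least halfway closer to time $T$. Repeating this step reaches the last iterate.

### 3.1 Best-iterate convergence of the EG algorithm

**Lemma 2.** *For $0\le s<t$,*

$$\frac1{\eta^2}\max_{s\le k\le t}\rho_k^2+\sum_{k=s+1}^{t}\Phi_k\le C\Big(\frac{\rho_s}\eta+\sum_{k=s}^{t-1}\delta_k\Big)^2.$$

The proof is in Appendix B.1.

### 3.2 Approximate monotonicity of the EG algorithm

The one-step increase of the potential is quadratic in the perturbation. The corresponding estimate of Chen & Yu (2025) is linear.

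**Lemma 3.** *For every $k\ge0$, we have $\Phi_{k+1}\le\Phi_k+C\delta_k^2$.*

Summing Lemma 3 over the last $m$ rounds allows an increase of order $S_m^2$. The next theorem shows that, at a suitable later time, only a fraction of order $1/m$ of this amount remains.

**Theorem 1.** *For every integer $m$ with $2\le m\le T$, there is an integer $m'$ with $1\le m'\le m/2$ such that*

$$\Phi_{T-m'}\le\big(1+Cm^{-1/4}\big)\Phi_{T-m}+C\,\frac{S_m^2}{m}.$$

The factors $1+Cm^{-1/4}$ have a bounded product along any halving sequence, so the theorem can be iterated without loss. Its proof compares the algorithm with the unperturbed proximal point sequence started at $z_{T-m}$. Both results are proved in Appendix B.2.

### 3.3 Last-iterate convergence of the EG algorithm

**Theorem 2** (Last-iterate rate of EG). *Under Assumption 1, if $0<\eta L<1$, then for all $T\ge1$ and $\varrho>0$,*

$$\max\Big\{r^{tan}(z_T),\ \frac{P_\varrho(z_T)}\varrho,\ \frac{P^{tot}_\varrho(z_T)}{\sqrt N\varrho}\Big\}\le C\,\mathcal E_T.$$

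The proof is in Appendix B.3.

## 4 Last-iterate convergence results of the OG algorithm

For OG the potential is $\Phi_k=r^{tan}(z_k)^2+\|w_k-z_k\|^2/(4\eta^2)$. Its second term accounts for evaluating the first gradient at $w_k$ instead of $z_k$.

### 4.1 Best-iterate convergence and approximate monotonicity of the OG algorithm

**Theorem 3.** *If $0<\eta L<1/2$, then Lemma 2, Lemma 3 and Theorem 1 hold for OG.*

The two algorithms differ only in one computation, in Lemma 4. Appendices B.1 and B.2 therefore treat them together.

### 4.2 Last-iterate convergence of the OG algorithm

**Theorem 4** (Last-iterate rate of OG). *Under Assumption 1, if $0<\eta L<1/2$, then for all $T\ge1$ and $\varrho>0$,*

$$\max\Big\{r^{tan}(w_T),\ \frac{P_\varrho(w_T)}\varrho,\ \frac{P^{tot}_\varrho(w_T)}{\sqrt N\varrho}\Big\}\le C\,\mathcal E_T.$$

The proof is in Appendix B.3.

**Remark 1.** The proofs use only the norms of the two gradient errors in each round. Theorem 4 therefore also covers the single-call version of OG, which reuses $F_{k-1}(w_k)$ in the first update of (3), provided that $\delta_k$ bounds $\|G_{k-1}(w_k)\|$ as well.

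## 5 Examples of time-varying games

### 5.1 Examples attaining Theorems 2 and 4

**Example 1.** Let $J=\lfloor\log_2(T+1)\rfloor+1$. Two players choose $x$ and $y$ in the ball of radius $D/3$ about the origin of $\mathbb R^J$, or in $\mathbb R^J$ if $D=\infty$. The game is zero-sum, and the first player's cost in round $k$ is

$$\frac L4\sum_{j=1}^J2^{-j/2}x_jy_j+\langle e_k^x,x\rangle-\langle e_k^y,y\rangle.$$

Thus $G_k$ is the constant vector $(e_k^x,e_k^y)$. The $j$-th pair of coordinates retains a perturbation for at least $2^j$ rounds, and we direct perturbations of about that age into it.

**Example 2.** Let $D<\infty$. The first player chooses $x\in[0,D]$ and pays $\delta_{T-1}x/2$ to a second player who has a single action. The only perturbation reverses the sign of this payment in round $T-1$.

**Theorem 5** (Matching lower bound). *Fix either algorithm with a step size as in Theorem 2 or 4. Fix $T\ge1$, $R\ge0$, $D\in(0,\infty]$ and any $\delta_0,\dots,\delta_{T-1}\ge0$. One of the two examples has an instance with $\operatorname{diam}\mathcal Z\le D$, $\rho_0\le R$ and $\sup_z\|G_k(z)\|\le\delta_k$ for $k<T$, such that*

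$$r^{tan}(p_T)\ge\frac{\eta L}{800}\,\mathcal E_T.$$

*In this instance, $P_\varrho(p_T)$ and $P^{tot}_\varrho(p_T)$ are both at least $\varrho\,r^{tan}(p_T)/12$ for every finite $\varrho\le D$.*

The proof is in Appendix C.1. As in the time-invariant lower bounds, the game depends on $T$. All our tightness statements concern the worst case over games at a given time.

### 5.2 Explicit rates

The following corollaries apply to both algorithms and are proved in Appendix C.2. The first covers Assumptions 2, 3 and 4 of Chen & Yu (2025).

**Corollary 1** (Summable perturbations). *If $\sum_k\delta_k<\infty$, then*

$$r^{tan}(p_T)=O\Big(T^{-1/2}+\big(\textstyle\sum_{k=\lfloor T/2\rfloor}^{T-1}\delta_k^2\big)^{1/2}\Big).$$

*This is $O(T^{-1/2})$ when $(\delta_k)$ is non-increasing. If $\|G_k(z)\|\le L_{G_k}\|z-z^*\|$ on $\mathcal Z$ and $\sum_kL_{G_k}<\infty$, then one may take $\delta_k=O(L_{G_k})$.*

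**Corollary 2** (Bounded action sets). *If $D<\infty$, then $\mathcal E_T\to0$ if and only if $\delta_k\to0$.*

**Corollary 3** (Polynomial decay). *For $\delta_k=(k+1)^{-\alpha}$ and fixed $\alpha,\eta,R,D$, the order of $\mathcal E_T$ is as shown in the table in Section 1.*

**Remark 2.** Simpler expressions do not capture the rate for irregular sequences. Let $R=0$ and $D=\infty$. A single perturbation of size $\delta$ at time $T-m$ gives $\mathcal E_T=\Theta(\delta/\sqrt m)$. Now take $\delta_{T-m}=\delta\sqrt m$ when $m$ is a power of two, and zero otherwise. Then $S_m=\Theta(\delta\sqrt m)$ for $m\le T$, so

$$\mathcal E_T=\Theta(\delta\sqrt{\log T}),\qquad\sum_{k<T}\frac{\delta_k}{\sqrt{T-k}}=\Theta(\delta\log T),\qquad\Big(\sum_{k<T}\delta_k^2\Big)^{1/2}=\Theta(\delta\sqrt T).$$

## 6 Conclusions

Formula (2) gives the worst-case last-iterate error of constant-step EG and OG in perturbed monotone games, for every sequence of perturbation sizes. Two-player zero-sum games with linear cost perturbations already attain it. We have not optimized the dependence of the constants on $\eta L$. The lower bound also leaves room for faster rates on a particular fixed game, for structured perturbations such as those vanishing at the equilibrium, and for other algorithms.

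## References

- I. Anagnostides, I. Panageas, G. Farina, T. Sandholm. On the convergence of no-regret learning dynamics in time-varying games. NeurIPS, 2023.
- M. Bravo, R. Cominetti, M. Pavez-Signé. Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces. Mathematical Programming, 2019.
- Y. Cai, A. Oikonomou, W. Zheng. Finite-time last-iterate convergence for learning in multi-player games. NeurIPS, 2022.
- Y. Chen, J. Yu. Classic but everlasting: Traditional gradient-based algorithms converge fast even in time-varying multi-player games. ICLR, 2025.
- B. Duvocelle, P. Mertikopoulos, M. Staudigl, D. Vermeulen. Multiagent online learning in time-varying games. Mathematics of Operations Research, 2023.
- Y. Feng, H. Fu, Q. Hu, P. Li, I. Panageas, B. Peng, X. Wang. On the last-iterate convergence in time-varying zero-sum games: Extra gradient succeeds where optimism fails. NeurIPS, 2023.
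- N. Golowich, S. Pattathil, C. Daskalakis. Tight last-iterate convergence rates for no-regret learning in multi-player games. NeurIPS, 2020a.
- N. Golowich, S. Pattathil, C. Daskalakis, A. Ozdaglar. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. COLT, 2020b.
- E. Gorbunov, N. Loizou, G. Gidel. Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. AISTATS, 2022.
- G. M. Korpelevich. The extragradient method for finding saddle points and other problems. Matecon, 1976.
- J. Liang, J. Fadili, G. Peyré. Convergence rates with inexact non-expansive operators. Mathematical Programming, 2016.
- L. D. Popov. A modification of the Arrow–Hurwicz method for search of saddle points. Mathematical Notes, 1980.
- R. T. Rockafellar. Monotone operators and the proximal point algorithm. SIAM Journal on Control and Optimization, 1976.
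- J. B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. Econometrica, 1965.
- O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. ICML, 2013.
- R. Tamizholi, S. Chandak, R. Singh. Optimal last-iterate bounds for nonexpansive stochastic approximation. arXiv:2611.13846, 2026.
- M. Zhang, P. Zhao, H. Luo, Z.-H. Zhou. No-regret learning in time-varying zero-sum games. ICML, 2022.

## A Auxiliary lemmas

Replacing each operator by $\eta$ times itself multiplies $r^{tan}$, $\delta_k$, $\sqrt{\Phi_k}$ and $\mathcal E_T$ by $\eta$ and makes the step size one. In all appendices we therefore take $\eta=1$. We write $F=F_\infty$, and $\ell<1$ for its Lipschitz constant, which is the original $\eta L$. Put $\gamma=1-\ell$ for EG and $\gamma=1-2\ell$ for OG. The operator $A=F+N_{\mathcal Z}$ is monotone.

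Let $v_k=F(z_k)+c_k$ be the element of least norm in $A(z_k)$. Define

$$u_k=z_k-z_{k+1},\qquad a_k=v_k-u_k,\qquad b_k=w_{k+1}-z_{k+1},\qquad\beta_k=\|p_k-z_k\|,$$

$$\phi_k=\sqrt{\Phi_k},\qquad\epsilon_k=\|a_k\|+\|b_k\|+\beta_k+\delta_k.$$

Since $\Phi_k=\|v_k\|^2+\beta_k^2/4$, we have

$$\big|\phi_k-\|u_k\|\big|\le\epsilon_k.\tag{4}$$

With $e'_k=G_k(p_k)$ and $e_k=G_k(w_{k+1})$, the projections in (3) give

$$c'_k:=u_k-b_k-F(p_k)-e'_k\in N_{\mathcal Z}(w_{k+1}),\qquad c_k^+:=u_k-F(w_{k+1})-e_k\in N_{\mathcal Z}(z_{k+1}).$$

Set $v_k^+=F(z_{k+1})+c_k^+$ and $\tilde v_k=F(w_{k+1})+c'_k$. By the definition of $r^{tan}$ and the Lipschitz property,

$$\|v_{k+1}\|\le\|v_k^+\|,\qquad\|v_k^+-u_k\|\le\ell\|b_k\|+\delta_k,\tag{5}$$

$$r^{tan}(w_{k+1})\le\|\tilde v_k\|\le2\|u_k\|+2\|b_k\|+\beta_k+\delta_k\le2\|u_k\|+2\epsilon_k.\tag{6}$$

**Lemma 4.** *For both algorithms and every $k\ge0$,*

$$\Phi_{k+1}+\frac\gamma{28}\epsilon_k^2\le\Phi_k+\frac{10}\gamma\delta_k^2.$$

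*Proof.* We omit the index $k$ where possible. Monotonicity and the definition of the normal cone show that each of

$$\langle F(z_k)-F(z_{k+1}),u\rangle,\quad\langle c^+,-u\rangle,\quad\langle c',b\rangle,\quad\langle c,u-b\rangle,\quad\langle c,u\rangle$$

is nonnegative. For $\theta\in[0,1]$, add them with weights $1,1,\theta,\theta,1-\theta$. With $q=F(z_k)-F(p_k)$, this gives

$$\langle v-v^+,u\rangle\ge\theta\langle c-c',b\rangle=\theta\langle a+b-q+e',b\rangle.$$

Insert this inequality into the identity

$$\|v\|^2-\|v^+\|^2=\|a\|^2-\|v^+-u\|^2+2\langle v-v^+,u\rangle.$$

Using (5) and $\|q\|\le\ell\beta$, we obtain

$$\|v_k\|^2-\|v_{k+1}\|^2\ge\|a+\theta b\|^2+(2\theta-\theta^2-\ell^2)\|b\|^2-2\theta\ell\beta\|b\|-2(\theta+\ell)\delta\|b\|-\delta^2.\tag{7}$$

For EG, take $\theta=1$. Then $\beta_k=\beta_{k+1}=0$ and $1-\ell^2\ge\gamma$. Also $2(1+\ell)\delta\|b\|\le\frac\gamma2\|b\|^2+\frac8\gamma\delta^2$.

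For OG, take $\theta=1/2$. Since $\beta_{k+1}=\|b\|$, adding $(\beta^2-\|b\|^2)/4$ to (7) turns its left side into $\Phi_k-\Phi_{k+1}$. After using $\ell\beta\|b\|\le\frac\ell2(\beta^2+\|b\|^2)$, the coefficient of $\beta^2$ is $\gamma/4$, and that of $\|b\|^2$ is

$$\tfrac12-\tfrac\ell2-\ell^2=\tfrac12\gamma(1+\ell)\ge\tfrac\gamma2.$$

Also $(1+2\ell)\delta\|b\|\le\frac\gamma4\|b\|^2+\frac4\gamma\delta^2$.

In both cases,

$$\Phi_k-\Phi_{k+1}\ge\frac\gamma4\big(\|a+\theta b\|^2+\|b\|^2+\beta^2\big)-\frac9\gamma\delta^2.$$

Finally, $\epsilon\le\|a+\theta b\|+2\|b\|+\beta+\delta$, so $\epsilon^2\le7(\|a+\theta b\|^2+\|b\|^2+\beta^2+\delta^2)$. The lemma follows. ∎

In the next two lemmas, fix $s\le t$ and write

$$S=\sum_{k=s}^{t-1}\delta_k,\qquad V=\sum_{k=s}^{t-1}\epsilon_k.$$

**Lemma 5.** *We have*

$$\sum_{k=s}^{t-1}\epsilon_k^2\lesssim\Phi_s+S^2,\qquad V^2\lesssim(\phi_s+S)\Big(S+\sum_{k=s}^{t-1}\phi_k\Big).$$

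*Proof.* Summing Lemma 4 gives the first bound. For the second, put $\psi_k=\phi_k+\sqrt{10/\gamma}\,\delta_k$. Lemma 4 gives $\psi_k\ge\phi_{k+1}$ and

$$\frac\gamma{28}\epsilon_k^2\le\psi_k^2-\phi_{k+1}^2\le2\psi_k(\psi_k-\phi_{k+1}).$$

By Cauchy–Schwarz,

$$V^2\le\frac{56}\gamma\Big(\sum_{k=s}^{t-1}\psi_k\Big)\Big(\sum_{k=s}^{t-1}(\psi_k-\phi_{k+1})\Big).$$

The last sum telescopes to at most $\phi_s+\sqrt{10/\gamma}\,S$. ∎

The next lemma extends the classical distance estimate for EG from a fixed equilibrium to a moving comparison point.

**Lemma 6.** *Let $y_s,\dots,y_t\in\mathcal Z$ satisfy $g_k:=y_k-y_{k+1}\in A(y_{k+1})$ and $\|g_k\|\le\Gamma$ for $s\le k<t$. Put $d_k=z_k-y_k$ and*

$$Q^2=\max_{s\le k\le t}\|d_k\|^2+\sum_{k=s}^{t-1}\|u_k-g_k\|^2.$$

*Then $Q^2\lesssim\|d_s\|^2+\Phi_s+S^2+\Gamma V$.*

*Proof.* Since $F(w_{k+1})\in A(w_{k+1})$ and $w_{k+1}-y_{k+1}=d_{k+1}+b_k$, monotonicity of $A$ gives

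$$\langle F(w_{k+1})-g_k,\ d_{k+1}+b_k\rangle\ge0.$$

Adding $\langle c_k^+,d_{k+1}\rangle\ge0$ and $\langle c'_k,b_k\rangle\ge0$ yields

$$\langle u_k-e_k-g_k,d_{k+1}\rangle+\langle\tilde v_k-g_k,b_k\rangle\ge0.$$

Because $d_k=d_{k+1}+(u_k-g_k)$, it follows that

$$\|d_{k+1}\|^2+\|u_k-g_k\|^2\le\|d_k\|^2+2\delta_kQ+2\epsilon_k\|\tilde v_k-g_k\|.$$

By (6), $\|\tilde v_k-g_k\|\le2\|u_k-g_k\|+3\Gamma+2\epsilon_k$. Using $4xy\le x^2/2+8y^2$, we get

$$\|d_{k+1}\|^2+\tfrac12\|u_k-g_k\|^2\le\|d_k\|^2+2\delta_kQ+12\epsilon_k^2+6\Gamma\epsilon_k.$$

Summing from $s$ to each intermediate time gives

$$Q^2\le3\Big(\|d_s\|^2+2SQ+12\sum_{k=s}^{t-1}\epsilon_k^2+6\Gamma V\Big).$$

Now use $6SQ\le Q^2/2+18S^2$ and Lemma 5. ∎

**Lemma 7.** *For every $s\ge0$, we have $\rho_{s+1}+\phi_{s+1}+r^{tan}(w_{s+1})\lesssim\rho_s+\delta_s$.*

*Proof.* The projection is nonexpansive and $z^*=\Pi_{\mathcal Z}[z^*-F(z^*)]$. Hence

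$$\|w_{s+1}-z^*\|\le2\rho_s+\|e'_s\|,\qquad\|z_{s+1}-z^*\|\le3\rho_s+2\delta_s.\tag{8}$$

Thus $\rho_{s+1}$, $\|u_s\|$, $\|b_s\|$, $\beta_s$ and $\beta_{s+1}$ are all $\lesssim\rho_s+\delta_s$. Apply (5) and the first two inequalities in (6). ∎

## B Omitted proofs for the EG and OG algorithms

Every argument in this appendix applies to both algorithms. In particular, B.1 and B.2 also prove Theorem 3.

### B.1 Best-iterate convergence

*Proof of Lemma 2.* Put $K=\rho_s+\sum_{k=s}^{t-1}\delta_k$. Lemma 7 gives $\rho_{s+1}+\phi_{s+1}\lesssim K$. Apply Lemmas 5 and 6 on $[s+1,t]$, with $y_k=z^*$ and $\Gamma=0$. They give

$$\max_{s+1\le k\le t}\|z_k-z^*\|^2+\sum_{k=s+1}^{t-1}\big(\|u_k\|^2+\epsilon_k^2\big)\lesssim K^2.$$

By (4), $\sum_{k=s+1}^{t-1}\Phi_k\lesssim K^2$. Lemma 4 gives $\Phi_t\le\Phi_{s+1}+CK^2\lesssim K^2$. Finally, $\rho_k\le\|z_k-z^*\|+2\phi_k\lesssim K$ for $s<k\le t$, and $\rho_s\le K$. ∎

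### B.2 Approximate monotonicity

Lemma 3 is immediate from Lemma 4.

*Proof of Theorem 1.* Put $s=T-m$, $S=S_m$, $\phi=\phi_s$ and $M=\phi+S/\sqrt m$. Note that $\phi+S\le\sqrt m\,M$.

**Step 1: the comparison sequence.** Let $y_s=z_s$. For $k\ge s$, let $y_{k+1}$ be the fixed point of the contraction $y\mapsto\Pi_{\mathcal Z}[y_k-F(y)]$ on $\mathcal Z$. Then $g_k=y_k-y_{k+1}\in A(y_{k+1})$, so this is the proximal point sequence of $A$ (Rockafellar (1976)).

Set $g_{s-1}=v_s\in A(y_s)$ and $\xi_k=\|g_k-g_{k-1}\|$. Monotonicity gives $\langle g_{k-1}-g_k,g_k\rangle\ge0$. Hence, for $k\ge s$,

$$\|g_k\|^2+\xi_k^2\le\|g_{k-1}\|^2\le\phi^2.\tag{9}$$

Define $d_k$, $Q$ and $V$ as in Lemmas 5 and 6 on $[s,T]$. Since $d_s=0$, Lemma 6 gives

$$Q^2\lesssim\phi^2+S^2+\phi V.\tag{10}$$

**Step 2: bounding $V$ and $Q$.** Cauchy–Schwarz and the first part of Lemma 5 give $V\lesssim\sqrt m(\phi+S)\le mM$. Then (10) gives $Q\lesssim\sqrt m\,M$. By (4) and (9),

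$$\sum_{k=s}^{T-1}\phi_k\le\sum_{k=s}^{T-1}\big(\|g_k\|+\|u_k-g_k\|+\epsilon_k\big)\le m\phi+\sqrt m\,Q+V\lesssim mM.$$

The second part of Lemma 5 now gives the better bound $V^2\lesssim m^{3/2}M^2$. Returning to (10), we conclude that

$$V\lesssim m^{3/4}M,\qquad Q^2\lesssim S^2+m^{3/4}M^2.\tag{11}$$

**Step 3: a weighted mean of the squared steps.** Let $h=\lfloor m/2\rfloor$ and $\tau=T-h$. Use the weights $\lambda_k=T-k$ for $\tau\le k<T$, whose sum is $\Lambda=h(h+1)/2$. Since $u_k-g_k=d_k-d_{k+1}$,

$$\|u_k\|^2=\|g_k\|^2+2\langle g_k,d_k-d_{k+1}\rangle+\|u_k-g_k\|^2.\tag{12}$$

We bound the weighted sum of each term on the right. By (9), $\|g_k\|^2\le\phi^2-\sum_{j=\tau+1}^k\xi_j^2$. Also $\sum_{k=j}^{T-1}\lambda_k\ge\lambda_j^2/2$. Therefore

$$\sum_{k=\tau}^{T-1}\lambda_k\|g_k\|^2\le\Lambda\phi^2-\frac12\sum_{k=\tau+1}^{T-1}\lambda_k^2\xi_k^2.$$

Summation by parts gives

$$\begin{aligned}\sum_{k=\tau}^{T-1}\lambda_k\langle g_k,d_k-d_{k+1}\rangle&=h\langle g_\tau,d_\tau\rangle-\sum_{k=\tau+1}^{T}\langle g_{k-1},d_k\rangle+\sum_{k=\tau+1}^{T-1}\lambda_k\langle g_k-g_{k-1},d_k\rangle\\&\le2h\phi Q+Q\sum_{k=\tau+1}^{T-1}\lambda_k\xi_k.\end{aligned}$$

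The last term of (12) contributes at most $hQ^2$. Add the three contributions and apply $2Qx-x^2/2\le2Q^2$ with $x=\lambda_k\xi_k$. This gives

$$\sum_{k=\tau}^{T-1}\lambda_k\|u_k\|^2\le\Lambda\phi^2+4h\phi Q+3hQ^2.$$

Since $h/\Lambda\le4/m$, it follows from (11) that

$$U^2:=\frac1\Lambda\sum_{k=\tau}^{T-1}\lambda_k\|u_k\|^2\le\phi^2+C\,\frac{\phi^2+Q^2}m\le\phi^2+C\,\frac{S^2}m+Cm^{-1/4}M^2.\tag{13}$$

In particular, $U\lesssim M$.

**Step 4: selecting the iterate.** By (4), Jensen's inequality and (11),

$$\min_{\tau\le k<T}\phi_k\le\frac1\Lambda\sum_{k=\tau}^{T-1}\lambda_k\big(\|u_k\|+\epsilon_k\big)\le U+\frac{4V}m\le U+Cm^{-1/4}M.$$

Square this inequality, and use (13), $U\lesssim M$ and $M^2\le2\phi^2+2S^2/m$. We obtain

$$\min_{\tau\le k<T}\Phi_k\le(1+Cm^{-1/4})\phi^2+C\,\frac{S^2}m.$$

Take $m'=T-k$ for a minimizing index $k$. ∎

### B.3 Proof of Theorems 2 and 4

We first show that, for every integer $W$ with $1\le W\le T$,

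$$r^{tan}(p_T)^2\lesssim\frac{(\rho_{T-W}+S_W)^2}W+\sum_{m=1}^W\frac{S_m^2}{m^2}.\tag{14}$$

For $W=1$, this follows from Lemma 7. For $W\ge2$, Lemma 2 on $[T-W,T]$ gives an integer $m_0\in[1,W-1]$ with

$$\Phi_{T-m_0}\lesssim\frac{(\rho_{T-W}+S_W)^2}W.$$

Repeated use of Theorem 1 gives integers $m_0,m_1,\dots,m_I=1$ with $m_{j+1}\le m_j/2$. Since $m_j\ge2^{I-j}$,

$$\prod_{j<I}\big(1+Cm_j^{-1/4}\big)\le\exp\Big(C\sum_{i\ge1}2^{-i/4}\Big)\lesssim1.$$

Therefore $\Phi_{T-1}\lesssim\Phi_{T-m_0}+\sum_{j<I}S_{m_j}^2/m_j$. The intervals $[m_j,2m_j)$ are disjoint and $S_m$ is non-decreasing, so

$$\sum_{j<I}\frac{S_{m_j}^2}{m_j}\le4\sum_{m\ge1}\frac{S_{\min\{m,W\}}^2}{m^2}\le4\sum_{m=1}^W\frac{S_m^2}{m^2}+\frac{4S_W^2}W.$$

Lemma 4 gives $\phi_T+\epsilon_{T-1}\lesssim\phi_{T-1}+S_1$. Together with (4) and (6), this shows that both $r^{tan}(z_T)$ and $r^{tan}(w_T)$ are $\lesssim\phi_{T-1}+S_1$. This proves (14).

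It remains to choose $W$. Recall that $\rho_k\le D$ for all $k$. If $S_1>D$, then $W=1$ gives $r^{tan}(p_T)\lesssim\delta_{T-1}\le\mathcal E_T$.

Otherwise, let $W$ be the largest integer in $[1,T]$ with $S_W\le D$. We claim that

$$\rho_{T-W}+S_W\le2\min\{S_m,D\}\qquad\text{for all }m>W.$$

The left side is at most $2D$. This suffices if $W<T$, because then $S_m>D$. If $W=T$, the left side is also at most $R+S_T=S_m$, which proves the claim.

Since $\sum_{m>W}m^{-2}\ge1/(2W)$, the first term on the right of (14) is at most $8\sum_{m>W}\min\{S_m,D\}^2/m^2$. In the second term, $S_m=\min\{S_m,D\}$. Hence $r^{tan}(p_T)\lesssim\mathcal E_T$. Lemma 1 gives the bounds on both gaps. ∎

## C Omitted proofs for the examples

### C.1 Proof of Theorem 5

**Case 1: $\delta:=\delta_{T-1}>2D$.** Use Example 2 with $z_0=p_0=z^*=0$. The iterates stay at $0$ up to time $T-1$, and then $w_T=z_T=\Pi_{[0,D]}[\delta/2]=D$. At this point the tangent residual is $\delta/2$, and both gaps equal $\varrho\delta/2$. Since $\mathcal E_T^2\le\delta^2+\pi^2D^2/6\le2\delta^2$, the theorem holds in this case.

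**Case 2: $\delta_{T-1}\le2D$.** Use Example 1 with $z^*=0$. Identify $(x_j,y_j)$ with $x_j+\mathrm iy_j\in\mathbb C$. On this coordinate, $F$ is multiplication by $-\mathrm i\omega_j$, where $\omega_j=\ell\,2^{-j/2}/4$.

*Response to one impulse.* Omit the projections for now. A coordinate with frequency $\omega\le1/4$ evolves by the complex-linear recursion

$$w_{k+1}=z_k+\mathrm i\omega p_k-e_k,\qquad z_{k+1}=z_k+\mathrm i\omega w_{k+1}-e_k.$$

For $1\le m\le T$, a unit impulse of age $m$ means $e_{T-m}=-1$, with all other inputs and initial values zero. A unit impulse of age $T+1$ means $z_0=1$ with no perturbation, and with $w_0=0$ in the case of OG. We claim that a unit impulse of age $m$ has two properties:

(a) every iterate $z_k$, $w_k$ has modulus at most $2$;

(b) if $m\omega^2\le1/16$, then $|p_T|\ge1/2$.

For EG, put $\mu=1+\mathrm i\omega-\omega^2$, so that $1-\omega^2\le|\mu|^2\le1$. An unperturbed step gives $w_{k+1}=(1+\mathrm i\omega)z_k$ and $z_{k+1}=\mu z_k$. The step containing the impulse gives $w=1$ and $z=1+\mathrm i\omega$. Thus all moduli are at most $1+\omega^2$, and $|z_T|\ge|\mu|^{m-1}\ge1-m\omega^2$. Both properties follow.

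For OG, let $\chi_\nu$ be the value of $w$ after $\nu$ steps, counted from the impulse. Then

$$\chi_0=0,\qquad\chi_1=1,\qquad\chi_{\nu+1}=(1+2\mathrm i\omega)\chi_\nu-\mathrm i\omega\chi_{\nu-1}.$$

For $\nu\ge1$, the corresponding value of $z$ is $\chi_{\nu+1}-\mathrm i\omega\chi_\nu$. With $\kappa=\sqrt{1-4\omega^2}\in[\sqrt3/2,1]$, the solution is

$$\chi_\nu=\frac{\mu_+^\nu-\mu_-^\nu}\kappa,\qquad\mu_\pm=\frac{1+2\mathrm i\omega\pm\kappa}2,\qquad|\mu_\pm|^2=\frac{1\pm\kappa}2.$$

Since $\kappa\ge1-4\omega^2$, we have $1-2\omega^2\le|\mu_+|^2\le1$ and $|\mu_-|^2\le1/8$. Hence $|\chi_\nu|\le\frac2{\sqrt3}(1+8^{-1/2})<1.6$, which gives (a). For (b), note that $w_T=\chi_\nu$ with $\nu=\min\{m,T\}\ge1$, so

$$|w_T|\ge1-2m\omega^2-8^{-1/2}>\tfrac12.$$

*Choice of the impulses.* For $m\ge1$ and $j\ge1$, define

$$\sigma_m=\min\{S_m,D\}-\min\{S_{m-1},D\},\qquad B_j=\sum_{2^{j-1}\le m<2^j}\sigma_m.$$

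These numbers are nonnegative. They satisfy $\sigma_m\le\delta_{T-m}$ for $m\le T$, $\sigma_{T+1}\le R$, $\sigma_m=0$ for $m>T+1$, and $\sum_m\sigma_m\le D$.

For each $m\le T+1$, apply an impulse of age $m$ and modulus $\sigma_m/8$ to the coordinate $j$ with $2^{j-1}\le m<2^j$. Choose its phase so that its contribution to that coordinate of $p_T$ is real and nonnegative. Set $G_k=0$ for $k\ge T$. The required bounds on $G_k$ and $\rho_0$ hold, and $\operatorname{diam}\mathcal Z=2\sqrt2D/3\le D$.

By (a) and superposition, every iterate has norm at most $D/4$. The iterates therefore lie in the interior of $\mathcal Z$, and they coincide with those of the projected algorithm.

*Size of the residual.* We have $m\omega_j^2\le1/16$ for $m<2^j$. By (b), coordinate $j$ of $p_T$ has modulus at least $B_j/16$. Thus

$$r^{tan}(p_T)^2=\|F(p_T)\|^2\ge\frac{\ell^2}{4096}\sum_{j\ge1}2^{-j}B_j^2.$$

On the other hand, Young's convolution inequality gives

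$$\sum_{m\ge1}\frac{\min\{S_m,D\}^2}{m^2}\le2\sum_{j\ge1}\Big(\sum_{i\le j}2^{-(j-i)/2}\,2^{-i/2}B_i\Big)^2\le\frac2{(1-2^{-1/2})^2}\sum_{i\ge1}2^{-i}B_i^2\le24\sum_{i\ge1}2^{-i}B_i^2.$$

In the present case $\delta_{T-1}^2\le4\min\{S_1,D\}^2$, so $\mathcal E_T^2\le120\sum_j2^{-j}B_j^2$. As $64\sqrt{120}<800$, the bound on the residual follows.

Finally, let $\varrho\le D$. Each player can move a distance $\varrho/12$ from $p_T$ in any direction, and each cost is affine in that player's own action. Both gaps are therefore at least $\varrho\|F(p_T)\|/12$. ∎

### C.2 Proofs of Corollaries 1–3

Hardy's inequality states that $\sum_m\big(m^{-1}\sum_{i\le m}x_i\big)^2\le4\sum_mx_m^2$ for nonnegative $x_m$. Apply it to the terms $m\le W$ of (2), and use $\sum_{m>W}m^{-2}\le1/W$. For $1\le W\le T$, this gives

$$\mathcal E_T^2\le5\sum_{k=T-W}^{T-1}\delta_k^2+\frac{\min\{R+S_T,D\}^2}W.\tag{15}$$

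*Proof of Corollary 1.* Take $W=\lceil T/2\rceil$ in (15) and apply Theorems 2 and 4. A non-increasing summable sequence satisfies $\delta_k=O(1/k)$, so in that case the sum of squares is $O(1/T)$.

For the last assertion, let $\delta_k=\max\{\|e_k\|,\|e'_k\|\}$. By (8), $\delta_k\le L_{G_k}(2+L_{G_k})\rho_k$, which is at most $3L_{G_k}\rho_k$ for large $k$. For large $s$ and any $t>s$, Lemma 2 then gives

$$\max_{s\le k\le t}\rho_k\le C\rho_s+3C\Big(\sum_{k\ge s}L_{G_k}\Big)\max_{s\le k\le t}\rho_k.$$

Fix $s$ with $3C\sum_{k\ge s}L_{G_k}\le1/2$. Then $\rho_k\le2C\rho_s$ for all $k\ge s$, and so $\delta_k=O(L_{G_k})$. ∎

*Proof of Corollary 2.* If $\delta_k\to0$, then (15) gives $\limsup_T\mathcal E_T^2\le D^2/W$ for every $W$. The converse follows from $\mathcal E_T\ge\delta_{T-1}$. ∎

*Proof of Corollary 3.* For $m\le T/2$, we have $S_m=\Theta(mT^{-\alpha})$.

If $D=\infty$, these terms contribute $\Theta(T^{1-2\alpha})$ to (2), and the terms $m>T/2$ contribute $\Theta((R+S_T)^2/T)$. The order of $S_T$ is $T^{1-\alpha}$ for $\alpha<1$, $\log T$ for $\alpha=1$, and $1$ for $\alpha>1$.

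If $D<\infty$, the terms $m>T/2$ contribute $\Theta(1/T)$. The other terms have order $\sum_{m\le T/2}\min\{T^{-2\alpha},m^{-2}\}$, which is $\Theta(T^{-\alpha})$ for $\alpha\le1$ and $O(1/T)$ for $\alpha>1$.

In every case, $\delta_{T-1}^2=T^{-2\alpha}$ is of lower order. Taking square roots gives the table. ∎
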